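# The Data Order Can Steer Muon Anywhere unless Its Memory Is Comparable to an Epoch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muon moves a weight matrix along the polar factor of a momentum buffer. With batch size $B$ and momentum coefficient $\beta$, the buffer remembers about $\tau=B/(1-\beta)$ samples. For stochastic gradient descent without replacement, the influence of the data order vanishes with the stepsize. We show that for Muon the order can decide the entire outcome of training.

We study least squares with $N$ Gaussian samples over large rectangular matrices and find a transition at $\tau\asymp N$. If $\tau\ge50N$ and the labels are noiseless, Muon converges to the minimizer under every sequence of permutations. If $\tau\le cN$, some sequence of permutations makes Muon converge to any prescribed matrix, along any prescribed path that avoids the minimizer. This holds for all sufficiently small diminishing stepsizes, although the objective is strongly convex and every sample is used once per epoch. It covers every fixed $\beta\in(0,1)$ and every fixed batch size.

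The cause is orthogonalization: normalized momentum converges on the same problem under every order. With noisy labels, the same control can be used to reach the exact minimizer at fixed $\beta$.

## 1 Introduction

Consider the finite-sum problem

$$\min_{W\in\mathbb R^{m\times n}} f(W)=\frac1N\sum_{i=1}^N f_i(W).$$

Muon [2] averages past stochastic gradients and replaces the average by its polar factor. Under shuffling, each epoch processes the $N$ samples in the order given by a permutation.

For stochastic gradient descent (SGD), with or without momentum, the permutations affect the speed of convergence but not its validity. Small diminishing stepsizes give stationarity under every order [3, 4, 5]. The update is linear in the gradients, so to first order in the stepsize an epoch is one full gradient step.

Huang, Pu and Johansson [1] proved an every-order guarantee for Muon when its memory is much longer than an epoch. They also constructed a problem with one unusually large component on which a shorter memory fails under every order. After rescaling, the gradient in that example stays above $1/N^2$.

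Neither result distinguishes one order from another, yet their experiments show a large difference. On label-sorted MNIST batches with $\beta=0.9$, the cyclic order ends at training loss $2.27$ and random reshuffling at $0.14$. Smaller stepsizes do not repair the cyclic run. This leads to the following question:

> *How much can the order alone change what Muon learns on typical data, and how much memory is needed to prevent it?*

We answer it for Gaussian least squares, a well-conditioned problem with no planted outlier. Table 1 summarizes the answer.

**Table 1.** Possible limits on noiseless Gaussian least squares with small diminishing stepsizes, as the permutations vary. The minimizer is $W^*$.

| Method | $\tau\le cN$ | $\tau\ge50N$ |
|---|---|---|
| SGD with momentum [5] | only $W^*$ | only $W^*$ |
| Normalized momentum (Remark 3.2) | only $W^*$ | only $W^*$ |
| Muon [1] | no result | only $W^*$ if $\tau\gtrsim Nn\sqrt m$ |
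| Muon (this work) | **any target $Z\ne W^*$** | **only $W^*$** |

Our contributions are the following.

- **Convergence with a memory of order one epoch.** Theorem 3.1 shows that $\tau\ge50N$ suffices for every order. This removes the dimension factor from the threshold of [1] on this problem.
- **Complete control below that scale.** Theorem 3.2 shows that for $\tau\le cN$ the order can make Muon follow any path and stop at its end. Thus the threshold $\tau\asymp N$ is sharp up to constants.
- **Implications for tuning.** Against an unfavorable order, a small stepsize, interpolation and good conditioning give no protection. Batch size and momentum help only when $B/(1-\beta)$ becomes comparable to $N$.

### 1.1 Related Work

**Data order.** Convergence of SGD under arbitrary permutations is studied in [3, 4], and with momentum in [5]. Lu, Guo and De Sa [6] select orders that accelerate SGD. Shumailov et al. [7] introduced data-ordering attacks and demonstrated that reordering can disrupt training or plant backdoors. The idea of using the order as a control is theirs. For SGD on a strongly convex problem, such control disappears as the stepsize tends to zero. We prove that it survives this limit for Muon.

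**Muon under noise.** Matching complexity bounds for independent sampling appear in [8], and high-dimensional least-squares dynamics in [9]. Xie [10] uses a Hermite expansion to split Muon's update under Gaussian noise into a linear response and a nonlinear residual, and shows that the residual adds variance. We use the same expansion and show that an order can turn the residual into a drift.

**Counterexamples.** Specially constructed problems defeat Adam [11], sign descent [12] and Muon [1]. Problem-dependent coefficients restore convergence of Adam to a neighborhood [13]. Here the data are random and only the order is chosen.

## 2 Problem Setting and Algorithm

**Notation.** We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $|M|=(M^\top M)^{1/2}$. We take $m\ge n$, since wide matrices are handled by transposition. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

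**Polar map.** For a compact singular value decomposition $M=U\Sigma V^\top$, set $\mathrm P(M)=UV^\top$, with $\mathrm P(0)=0$. Then $M=\mathrm P(M)|M|$, $\|\mathrm P(M)\|_F\le\sqrt n$, and $\mathrm P(aM)=\mathrm P(M)$ for $a>0$.

### 2.1 Assumptions

Throughout, $f_i(W)=\frac12(\langle A_i,W\rangle-y_i)^2$. The Hessian of $f$ is $\mathcal H=\frac1N\sum_i\langle A_i,\cdot\rangle A_i$. Its minimizer is $\widehat W$, and $f^*=f(\widehat W)$.

**Assumption 2.1.** The $A_i$ are independent standard Gaussian matrices. The labels are $y_i=\langle A_i,W^*\rangle+\sigma z_i$, where $\sigma\ge0$ and the $z_i$ are standard normal variables, independent of each other and of the $A_i$.

**Assumption 2.2.** The stepsizes $\eta_t>0$ are nonincreasing and $\sum_t\eta_t=\infty$. We write $\eta_\infty=\lim_t\eta_t$.

### 2.2 Exact-polar Muon under shuffling

**Algorithm 1.** Fix $\beta\in(0,1)$ and a batch size $B$ dividing $N$. Start from $W_0$ and $M_{-1}=0$. In each epoch, choose a permutation and cut it into consecutive batches of size $B$. For the batch $\mathcal B_t$, set

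$$M_t=\beta M_{t-1}+\frac{1-\beta}{B}\sum_{i\in\mathcal B_t}\nabla f_i(W_t),\qquad W_{t+1}=W_t-\eta_t\mathrm P(M_t).$$

The buffer is kept between epochs. For $B=1$ this is the algorithm of [1]. We call $\tau=B/(1-\beta)$ the *memory*.

## 3 Main Results

The symbol $C_f$ denotes a finite quantity that may depend on the other inputs of a statement, but not on the stepsizes. Proofs are in Appendices A and B.

### 3.1 Convergence for every order

**Theorem 3.1.** Let Assumption 2.2 hold. Suppose $\|\mathcal H-I\|\le1/20$ in operator norm and $\tau\ge50N$. Then, for every $W_0$ and every sequence of permutations,

$$\limsup_{t\to\infty}\|W_t-\widehat W\|_F\le240\,n^{1/6}\frac N\tau\sqrt{f^*}+C_f\,\eta_\infty.$$

Under Assumption 2.1, the condition on $\mathcal H$ holds with probability at least $1-e^{-cN}$ once $N\ge Cmn$, for absolute constants $c,C$ [17].

**Remark 3.1.** For $\sigma=0$, the strong growth constant of this problem is of order at least $mn$. Corollary 3.2 of [1], which covers general smooth problems, therefore requires $\tau\gtrsim Nn\sqrt m$ here.

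### 3.2 Steering with a shorter memory

**Theorem 3.2.** Fix $\kappa\ge2$ and $\beta_0\in(0,1)$. There are $c,C>0$, depending only on $\kappa$ and $\beta_0$, with the following property. Let Assumption 2.1 hold, and suppose

$$n\ge C,\qquad 2n\le m\le\kappa n,\qquad N\ge Cmn\log(mn),\qquad\beta\ge\beta_0. \tag{1}$$

If $\tau\le cN$, the following holds with probability at least $1-e^{-cN}$ over the data.

Take any $\delta>0$ and any continuous path from an initial point $W_0$ to a target $Z$. If $\sigma=0$, assume that the path avoids $W^*$. Then there is $\bar\eta>0$ such that, for all stepsizes satisfying Assumption 2.2 with $\eta_0\le\bar\eta$, some sequence of permutations has both of these properties:

1. Every iterate is within Frobenius distance $\delta$ of the path, and every point of the path is within $\delta$ of an iterate.
2. $\limsup_t\|W_t-Z\|_F\le C_f\,\eta_\infty$.

The two theorems give a transition.

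**Corollary 3.1.** Let Assumptions 2.1 and 2.2 and condition (1) hold, with $\sigma=0$ and $\eta_t\to0$. With probability at least $1-2e^{-cN}$:

- If $\tau\ge50N$, then $W_t\to W^*$ under every sequence of permutations.
- If $\tau\le cN$, then for all $W_0,Z\ne W^*$ and all sufficiently small $\eta_0$, some sequence of permutations gives $W_t\to Z$.

For instance, correct labels generated by $W^*\ne0$ can make Muon learn $-W^*$. Taking $Z=\widehat W$ in Theorem 3.2 gives a positive consequence.

**Corollary 3.2.** In the setting of Theorem 3.2, let $\sigma>0$ and $\eta_t\to0$. For sufficiently small $\eta_0$, some sequence of permutations gives $\nabla f(W_t)\to0$. In particular, a suitable order leaves no error floor at fixed $\beta$, however large $N$ is.

**Remark 3.2.** Normalization alone does not cause this sensitivity. If $\mathrm P(M)$ is replaced by $M/\|M\|_F$, then on the noiseless problem every order converges for every $\beta\in(0,1)$ when $\eta_t\to0$. Appendix A gives the proof.

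**Remark 3.3.** To prove Theorem 3.2 we find, at every point and for every direction $Y$, an order whose mean update has positive inner product with $Y$. Two mechanisms are needed.

When the singular values of $Y$ are spread out, we select among many rearrangements of short blocks. The nonlinear part of the polar map makes their updates differ, and the best rearrangement outweighs the gradient signal.

When the singular values are concentrated, we group samples by their noise. The group means are nearly orthogonal, but their polar factors all correlate positively with $Y$.

## 4 Conclusion

On Gaussian least squares, Muon needs a memory of order one epoch to be robust to the data order, and this much suffices. With less memory, the order can select the trained model.

The steering theorem concerns orders chosen with knowledge of the data, run for many epochs with small steps. It does not say that random reshuffling fails, and its constants are large. It also depends on the design. For noiseless regression with losses $\|Wx_i-y_i\|^2$, a buffer evaluated at a fixed error $E$ has the form $E\Sigma$ with $\Sigma\succeq0$, and $\langle E,\mathrm P(E\Sigma)\rangle\ge0$.

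Square matrices, finitely many Newton–Schulz steps, and neural network losses remain open.

## Appendix A. Proof of the Convergence Result

**Lemma A.1.** For all $M,H\in\mathbb R^{m\times n}$,

$$\big\|(\mathrm P(M)-\mathrm P(H))|H|\big\|_F=\big\|\mathrm P(M)|H|-H\big\|_F\le3\|M-H\|_F.$$

*Proof.* Write $\mathrm P(M)|H|-H=\mathrm P(M)(|H|-|M|)+(M-H)$. Then use the Araki–Yamagami inequality $\||H|-|M|\|_F\le\sqrt2\|H-M\|_F$ [14]. ∎

**Proof of Theorem 3.1.** Let $E_t=W_t-\widehat W$, and let $w_{t,i}$ be the total coefficient with which sample $i$ has entered $M_t$.

Read in order of arrival, the coefficients of individual visits increase to $1/\tau$ and are zero afterwards. Their total variation is at most $2/\tau$. Each sample appears once per epoch, so $|w_{t,i}-w_{t,j}|\le2/\tau$. Since $\sum_iw_{t,i}=1-\beta^{t+1}$, we have $|Nw_{t,i}-1|\le1/20$ for large $t$. Hence $\mathcal H_t=\sum_iw_{t,i}\langle A_i,\cdot\rangle A_i$ satisfies $\|\mathcal H_t-I\|\le1/9$.

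Write $M_t=\mathcal H_tE_t+e_t$. The error $e_t$ has two parts.

- Moving all evaluation points to $W_t$ costs at most $\max_i\|A_i\|_F^2\sqrt n\sum_{j<t}\beta^{t-j}\eta_j$.
- The residuals $\hat\rho_i$ at $\widehat W$ contribute $\sum_iw_{t,i}\hat\rho_iA_i$. Because $\sum_i\hat\rho_iA_i=0$, this has norm at most $(2/\tau)\sqrt{N\|\mathcal H\|}\,\|\hat\rho\|\le3N\sqrt{f^*}/\tau$.

Let $\Psi(E)=\frac13\operatorname{tr}|E|^3$, whose gradient is $E|E|$. Lemma A.1 gives

$$\langle E_t|E_t|,\mathrm P(M_t)\rangle=\langle E_t,\mathrm P(M_t)|E_t|\rangle\ge\tfrac23\|E_t\|_F^2-3\|E_t\|_F\|e_t\|_F.$$

By the Araki–Yamagami inequality, $\nabla\Psi$ is $3a$-Lipschitz on the spectral ball of radius $a$. Therefore

$$\Psi(E_{t+1})\le\Psi(E_t)-\eta_t\big(\tfrac23\|E_t\|_F^2-3\|E_t\|_F\|e_t\|_F\big)+2n\eta_t^2(\|E_t\|_F+\eta_t).$$

Fix $\varrho>120N\sqrt{f^*}/\tau+C_f\eta_\infty$, with $C_f$ large enough that eventually $\|e_t\|_F\le\varrho/36$ and $\eta_t\le\varrho/(48n)$. From then on, $\Psi$ decreases by at least $\eta_t\varrho^2/2$ whenever $\|E_t\|_F\ge\varrho$. Otherwise $\|E_{t+1}\|_F\le2\varrho$.

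Since $\sum_t\eta_t=\infty$, eventually $3\Psi(E_t)\le(2\varrho)^3$. The claim follows from $\|E\|_F\le n^{1/6}(3\Psi(E))^{1/3}$. ∎

**Proof of Remark 3.2.** For any $\beta\in(0,1)$, after one epoch every $w_{t,i}$ is at least $\beta^{2N}/\tau$. Thus $\mu I\preceq\mathcal H_t\preceq LI$ for some $\mu,L>0$ independent of $t$. Also $e_t\to0$.

Fix $\varrho>0$. For large $t$, the condition $\|E_t\|_F\ge\varrho$ implies $\langle E_t,M_t\rangle/\|M_t\|_F\ge\mu\|E_t\|_F/(4L)$. The preceding argument with $\Psi(E)=\|E\|_F^2$ gives $E_t\to0$. ∎

## Appendix B. Proof of the Steering Result

Here $c,C$ depend only on $\kappa,\beta_0$ and may change from line to line. We assume that $2n\le m\le\kappa n$, that $\beta\ge\beta_0$, and that $n$ and $N/\tau$ are sufficiently large.

We use the following standard facts.

**(G1) Concentration** [15]. Let $X$ be a standard Gaussian vector, possibly conditioned on a convex set. An $\ell$-Lipschitz function $g$ satisfies $\operatorname{Var}g(X)\le\ell^2$ and $\Pr(|g(X)-\mathbb Eg(X)|\ge x)\le2e^{-x^2/2\ell^2}$. For $J$ such centered variables, the expected maximal square is at most $C\ell^2\log(2J)$.

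**(G2) Sudakov's inequality** [16]. If $x_1,\dots,x_J$ are pairwise at distance at least $a$ and $\Gamma$ is standard Gaussian, then $\mathbb E\max_j\langle x_j,\Gamma\rangle\ge ca\sqrt{\log J}$.

**(G3) Gaussian matrices** [17, 18]. A standard Gaussian $m'\times n$ matrix with $m'\ge n$ has expected spectral norm at most $\sqrt{m'}+\sqrt n$. Its least singular value is below $\sqrt{m'}-\sqrt n-x$ with probability at most $e^{-x^2/2}$. If $m'/n\to a$, its singular values divided by $\sqrt n$ have a limiting density on $[\sqrt a-1,\sqrt a+1]$.

### B.1 Periodic orders in a model without signal

Fix weights $r_i\ge0$. Call sample $i$ *regular* if $r_i\in[1,2]$, and assume

$$\|r\|\le2\sqrt N,\qquad\text{at least }N/4\text{ samples are regular}. \tag{2}$$

Let $X_1,\dots,X_N$ be independent standard Gaussian matrices, and write $X(v)=\sum_iv_iX_i$. Until Section B.4, the gradient of sample $i$ is $r_iX_i$.

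Repeat a permutation $\pi$ periodically over the positions $u\in\mathbb Z$. Put $\omega(u,s)=\beta^{\lceil u/B\rceil-\lceil s/B\rceil}$ when the exponent is nonnegative, and $\omega(u,s)=0$ otherwise. The steady-state buffer after the batch containing position $u$ is

$$\bar M_u=X(v_u),\qquad v_{u,i}=r_iw_{u,i},\qquad w_{u,i}=\frac1\tau\sum_{s:\pi(s)=i}\omega(u,s).$$

We write $\operatorname{avg}_u$ for the average over one period. Each batch is counted $B$ times, so this is also the average over the iterations of an epoch.

Let $b=B\lceil1/(1-\beta)\rceil$, so that $\tau\le b\le2\tau$ and $b\ge2$. Then

$$\omega(u,s)\le e^{1-|u-s|/\tau},\qquad\omega(u,s)\ge c\quad\text{if }0\le u-s\le16b. \tag{3}$$

The matrix $(w_{u,i})$ is doubly stochastic, with entries at most $C/\tau$. Consequently, changing the gradients by $\Delta_i$ changes the buffers by

$$\operatorname{avg}_u\|\Delta\bar M_u\|_F\le\frac1N\sum_i\|\Delta_i\|_F. \tag{4}$$

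For a direction $Y$, define

$$V_\pi(Y)=\inf\Big\{\operatorname{avg}_u\langle Y,\mathrm P(M'_u)\rangle:\ \operatorname{avg}_u\|M'_u-\bar M_u\|_F\le10\Big\},\qquad V(Y)=\max_\pi V_\pi(Y).$$

The tolerance $10$ will absorb the gradient signal and all approximation errors. Our goal is to show $V(Y)>0$.

**A Lipschitz lower bound.** Let $Q(X)$ be the Frobenius projection of $8X/\sqrt n$ onto the spectral unit ball. This map clips singular values at one. It is odd, orthogonally equivariant, and $8/\sqrt n$-Lipschitz.

Let $\gamma_1\ge\dots\ge\gamma_n$ be the singular values of $Y$, and let $s_1(X)\le\dots\le s_n(X)$ be those of $X$. Set

$$F_Y(X)=\langle Y,Q(X)\rangle-D_Y(X),\qquad D_Y(X)=\sum_j\gamma_j\big(1-8s_j(X)/\sqrt n\big)_+.$$

Von Neumann's trace inequality gives $F_Y\le\langle Y,\mathrm P\rangle$. The vector of singular values is $1$-Lipschitz, so $F_Y$ is $16\|Y\|_F/\sqrt n$-Lipschitz.

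Moreover, $D_Y\le64\|Y\|_2\,g^2/n$, where $g(X)^2=\sum_j(\sqrt n/4-s_j(X))_+^2$. The function $g$ is $1$-Lipschitz and does not increase when rows are added. By (G3), it vanishes with probability at least $1/2$ on a Gaussian matrix with at least $7n/4$ rows. Thus, for any $J$ random matrices that each contain such a Gaussian submatrix,

$$\mathbb E\max D_Y\le C\|Y\|_2\log(2J)/n. \tag{5}$$

Call an order *spread* if every $16$ consecutive positions contain a regular sample. By (3), a spread order satisfies

$$\|v_u\|\ge c/\sqrt\tau,\qquad\sum_iv_{u,i}\ge c. \tag{6}$$

Define $J_\pi(Y)=\operatorname{avg}_uF_Y(\bar M_u/\|v_u\|)$. Scale invariance of $\mathrm P$ and (6) give

$$V_\pi(Y)\ge J_\pi(Y)-C\|Y\|_F\sqrt{\tau/n}. \tag{7}$$

By (2), (4) and (6), as a function of $(X_1,\dots,X_N)$,

$$J_\pi(Y)\text{ is }C\|Y\|_F\sqrt{\tau/(nN)}\text{-Lipschitz}. \tag{8}$$

### B.2 Directions with spread singular values

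**Lemma B.1.** For every $R\ge1$ there is $\epsilon>0$ with the following property. Suppose $\|Y\|_F=1$, $\tau\|Y\|_2^2\le\epsilon n$, and $\min\{n,N/\tau\}\ge1/\epsilon$. Then $V(Y)\ge R\sqrt{\tau/n}$ with probability at least $1-e^{-\epsilon N}$.

*Proof.* We will choose a large integer $\Lambda$ depending on $R$, and then choose $\epsilon$. The constants $c,C$ do not depend on either choice.

*Step 1: the map $Q$ is nonlinear.* Let $Q=\sum_pQ_p$ be its Hermite expansion, and put $a_p=\mathbb E\|Q_p\|_F^2/n$. For unit vectors $x,x'$, Mehler's formula gives

$$\mathbb E\langle Q(X(x)),Q(X(x'))\rangle=n\sum_pa_p\langle x,x'\rangle^p. \tag{9}$$

Only odd $p$ occur. Equivariance forces $Q_1(X)$ to be a multiple of $X$. Hence

$$\sum_{p\ge3}a_p=\min_\lambda\frac1n\,\mathbb E\sum_j\big(\min\{1,8s_j/\sqrt n\}-\lambda s_j\big)^2\ge c.$$

The inequality holds because the limiting density in (G3) is supported above $1/8$, where a constant cannot equal a multiple of $s$. It is uniform over the compact range $m/n\in[2,\kappa]$.

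The sum $n\sum_ppa_p$ is the expected squared Hilbert–Schmidt norm of the Jacobian of $Q$, which is at most $64m$. Therefore some $p$ with $3\le p\le C$ has $a_p\ge c$. Fix this $p$.

*Step 2: many different arrangements.* Take a block of $K=\Lambda b$ regular samples. An *arrangement* divides them into $\Lambda$ consecutive segments of length $b$, each listed in index order.

Let $\ell_0$ be a constant fixed in Step 3, independently of $\Lambda$. Say that $\pi'$ *keeps* a segment of $\pi$ if some sample of that segment has at least $3b/4$ of its members within $\ell_0$ segments of it under $\pi'$.

Suppose first that samples are assigned to segments independently and uniformly. Each segment of $\pi$ is then kept, independently, with probability at most $b2^b(3\ell_0/\Lambda)^{b/4}$. Here we used $3b/4-1\ge b/4$. At least half of the segments are kept with probability at most $4^K(3\ell_0/\Lambda)^{K/8}$.

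All segments have size $b$ with probability $K!/(b!^\Lambda\Lambda^K)\ge e^{-K}$. So, for large $\Lambda$, at most a fraction $\Lambda^{-K/16}$ of the arrangements keep half or more of the segments of $\pi$.

Greedy selection now gives a family $\mathcal F$ with

$$\Lambda^{K/16}\le|\mathcal F|\le\Lambda^K,$$

in which each member keeps fewer than half of the segments of every earlier member.

*Step 3: their updates are separated.* For a position $u$ in the block, let $x_u^\pi$ be the normalized coefficient vector of the buffer started from zero at the beginning of the block. Put

$$S_\pi=\sum_{u=1}^KQ(X(x_u^\pi)),\qquad T_\pi=\sum_{u=1}^K(x_u^\pi)^{\otimes p}.$$

Let $\pi$ precede $\pi'$ in $\mathcal F$. Consider index tuples $(i_1,\dots,i_p)$ from one segment of $\pi$, other than the last, such that $i_1$ and $i_2$ are more than $\ell_0$ segments apart under $\pi'$. There are at least $(\Lambda/2-1)b^p/4$ such tuples.

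The corresponding entry of $T_\pi$ is at least $c\tau^{1-p/2}$, by (3) applied to the next segment. For $T_{\pi'}$, only positions at least $\ell_0b$ after the earlier of $i_1,i_2$ contribute. Its entry is therefore at most $Ce^{-\ell_0}\tau^{1-p/2}$. Fix $\ell_0$ so that this is at most half of the first bound. Then

$$\|T_\pi-T_{\pi'}\|^2\ge cK\tau.$$

Invariance under right rotations and (9) yield

$$\mathbb E\|Y(S_\pi-S_{\pi'})^\top\|_F^2=\frac1n\mathbb E\|S_\pi-S_{\pi'}\|_F^2\ge a_p\|T_\pi-T_{\pi'}\|^2\ge cK\tau.$$

If sample $i$ has position $s$, then $x_{u,i}^\pi\le Ce^{-|u-s|/\tau}/\sqrt{\min\{u,\tau\}}$. Hence $\sum_ux_{u,i}^\pi\le C\sqrt\tau$, and $\|Y(S_\pi-S_{\pi'})^\top\|_F$ is $C\|Y\|_2\sqrt{K\tau/n}$-Lipschitz in the samples.

By (G1), this norm is at least $c\sqrt{K\tau}$ except with probability $2e^{-cn/\|Y\|_2^2}\le2e^{-c\tau/\epsilon}$. For small $\epsilon$, all pairs in $\mathcal F$ are separated in this way with probability at least $1/2$.

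*Step 4: the best arrangement has a large gain.* We use a comparison of Haar and Gaussian averages in the style of Marcus and Pisier [19]. Given the samples, let

$$h(\Gamma)=\max_{\pi\in\mathcal F}\langle YS_\pi^\top,\Gamma\rangle,\qquad\Gamma\in\mathbb R^{m\times m}.$$

This function is convex and positively homogeneous. Let $O$ be Haar orthogonal and $\Gamma$ standard Gaussian, independent of each other and of the samples. The matrix $\Gamma/\|\Gamma\|_2$ is a convex combination of orthogonal matrices. Therefore

$$0\le\mathbb E_\Gamma h(\Gamma)=\mathbb E_{O,\Gamma}h(O\Gamma)\le2\sqrt m\,\mathbb E_Oh(O).$$

By left invariance, $h(O)=\max_\pi\langle Y,OS_\pi\rangle$ has the same unconditional law as $\max_\pi\langle Y,S_\pi\rangle$. Step 3 and (G2) now give

$$\mathbb E\max_{\pi\in\mathcal F}\langle Y,S_\pi\rangle\ge cK\sqrt{\tau\log\Lambda/n}.$$

By (5), the correction $D_Y$ costs at most $C\|Y\|_2K\log\Lambda/n$ per position. This is at most $\sqrt{\tau/n}$ for small $\epsilon$. Thus

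$$\mathbb E\max_{\pi\in\mathcal F}\sum_{u=1}^KF_Y(X(x_u^\pi))\ge K\big(c\sqrt{\log\Lambda}-1\big)\sqrt{\tau/n}. \tag{10}$$

*Step 5: assembling an epoch.* Form $q=\lfloor N/(16K)\rfloor$ blocks of regular samples, each arranged by a member of $\mathcal F$. Put all remaining samples in one final block with a fixed order. By (2), we can make this block spread, start it with a regular sample, and end it with $\lceil N/16\rceil$ regular samples. Let $\mathcal P$ be the resulting family of spread permutations.

If the buffer were reset at each block, the maximum over $\mathcal P$ would split into a sum of block maxima. The first $q$ are bounded by (10). The final block has expected payoff at least $-\sqrt{\tau/n}$ per position, by oddness of $Q$ and (5). It remains to bound the effect of not resetting.

At the end of every block, each nonregular sample has age at least $N/16$. At such a position,

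$$\|v_u\|\le C/\sqrt\tau+C\tau^{-1}e^{-N/(16\tau)}\|r\|\le C/\sqrt\tau.$$

Let $u$ be the $j$th position of its block. Let $x_u^{(l)}$ be the normalized coefficient vector obtained from that block and the preceding $l$ blocks of the periodic sequence. The last display, (3) and (6) imply

$$\big\|x_u^{(l)}-v_u/\|v_u\|\big\|\le Ce^{-(j+lK)/\tau}.$$

As $\pi$ varies in $\mathcal P$, the pair $(x_u^{(l)},x_u^{(l+1)})$ takes at most $\Lambda^{K(l+2)}$ values.

For unit vectors $x,x'$, the matrices $X(x+x')$ and $X(x-x')$ are independent. Given the first, $F_Y(X(x))-F_Y(X(x'))$ is an odd Lipschitz function of the second. This difference therefore has the tail bound in (G1) with $\ell=C\|x-x'\|/\sqrt n$. Summing over $l$ gives

$$\mathbb E\max_{\pi\in\mathcal P}\big|F_Y(\bar M_u/\|v_u\|)-F_Y(X(x_u^{(0)}))\big|\le Ce^{-j/\tau}\sqrt{K\log\Lambda/n}.$$

The average over $u$ is at most $C\sqrt{\log\Lambda/\Lambda}\sqrt{\tau/n}$. Since $qK\ge N/32$, we conclude that

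$$\mathbb E\max_{\pi\in\mathcal P}J_\pi(Y)\ge\big(c\sqrt{\log\Lambda}-C\big)\sqrt{\tau/n}.$$

By (8) and (G1), the maximum is within $\sqrt{\tau/n}$ of its mean except with probability $2e^{-cN}$. Apply (7) and take $\Lambda$ large enough. ∎

### B.3 Directions with concentrated singular values

For $0\le k\le n$, write $Y=Y_1+Y_2$, where $Y_1$ contains the $k$ largest singular values. Put

$$h_k=\|Y_1\|_*,\qquad t_k=\|Y_2\|_F\sqrt{\tau/n}.$$

**Lemma B.2.** There is $C_*\ge1$, depending only on $\kappa,\beta_0$, with the following property. For every $C_0\ge1$ there is $\epsilon>0$ such that, if $Y\ne0$, $1\le k\le4C_0\tau/n$ and $\min\{n,N/\tau\}\ge1/\epsilon$, then with probability at least $1-e^{-\epsilon N}$,

$$V(Y)\ge\begin{cases}h_k/4-C_*t_k,&k\le n/8,\\ h_k/4,&k=\lfloor n/2\rfloor.\end{cases}$$

*Proof.* By rotation invariance, take $Y$ diagonal with entries $\gamma_j$. Let $\Lambda$ be a large integer depending on $C_0$.

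*Step 1: orthogonal matrices with aligned polar factors.* The construction uses

$$S=\begin{pmatrix}0&1\\1&-1\end{pmatrix},\qquad\mathrm P(S)=\frac1{\sqrt5}\begin{pmatrix}1&2\\2&-1\end{pmatrix}.$$

Both singular values of $S$ exceed $1/2$. Its first entry is zero, while that of its polar factor is positive.

Let $k'=\max\{k,2\Lambda+1\}$, and let $[a]\in\{1,\dots,k'\}$ be the residue of $a$ modulo $k'$. For $l=1,\dots,\Lambda$, define $H_l$ as follows. For each $j\le k$, place $\sqrt{\gamma_j/(3h_k)}\,S$ on rows $(j,\,n+[j+2l])$ and columns $(j,\,k+[j+l])$. All other entries are zero.

The nonzero entries of different $H_l$ occupy different positions. Hence the $H_l$ are orthonormal, and

$$\langle Y_1,\mathrm P(H_l)\rangle=h_k/\sqrt5,\qquad\langle Y_2,\mathrm P(H_l)\rangle=0.$$

*Step 2: grouping the samples.* Give sample $i$ the label $l$ that maximizes $\langle X_i,H_l\rangle$. The labels are independent and uniform. Except with probability exponentially small in $N$, at least one eighth of each group is regular.

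Condition on such labels. List the groups consecutively, with a regular sample in positions $1,9,17,\dots$ of each group. This is a spread order determined by the labels and weights.

The $X_i$ are now independent Gaussians conditioned on convex cones, so (G1) still applies. Let $R_0\asymp\sqrt{\log\Lambda}$ be the expected maximum of $\Lambda$ independent standard normal variables. By symmetry, a sample with label $l$ has mean

$$R_0\Big(H_l-\frac1{\Lambda-1}\sum_{l'\ne l}H_{l'}\Big).$$

Let $l(u)$ be the label at position $u$, and put $\alpha_u=\sum_iv_{u,i}$. Then $\alpha_u\ge c$ and $\operatorname{avg}_u\alpha_u\le2$.

A sample at distance $s$ from the nearest group boundary has total weight $w_{u,i}$ at most $Ce^{-s/\tau}$ at positions in other groups. Cauchy–Schwarz and (2) therefore give

$$\operatorname{avg}_u\|\mathbb E\bar M_u-R_0\alpha_uH_{l(u)}\|_F\le\frac{2R_0}{\sqrt{\Lambda-1}}+CR_0\sqrt{\Lambda\tau/N}\le1.$$

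Let $\Pi_l$ project onto the entries lying in one of the $2k$ rows or $2k$ columns used for $H_l$. Its rank is at most $2k(m+n)\le CC_0\tau$. Each $X_i$ has covariance at most $I$, and $\operatorname{avg}_u\|v_u\|^2\le C/\tau$. Thus

$$\mathbb E\operatorname{avg}_u\|\Pi_{l(u)}(\bar M_u-\mathbb E\bar M_u)\|_F\le C\sqrt{C_0}.$$

By (4), the average on the left is $2/\sqrt N$-Lipschitz in the samples. Define

$$M_u^0=R_0\alpha_uH_{l(u)}+(I-\Pi_{l(u)})\bar M_u.$$

Except with probability $2e^{-N/8}$, every sequence $M_u'$ allowed in the definition of $V_\pi$ satisfies

$$\operatorname{avg}_u\|M_u'-M_u^0\|_F\le C\sqrt{C_0}. \tag{11}$$

*Step 3: the large singular values.* Up to row and column permutations, $M_u^0$ is block diagonal. On its $j$th small block, $|M_u^0|\succeq cR_0\sqrt{\gamma_j/h_k}\,I$.

Let $d_{u,j}$ be the Frobenius norm of the two corresponding columns of $\mathrm P(M_u')-\mathrm P(M_u^0)$. Lemma A.1 and Cauchy–Schwarz give

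$$\sum_{j\le k}\gamma_jd_{u,j}\le\Big(h_k\sum_{j\le k}\gamma_jd_{u,j}^2\Big)^{1/2}\le\frac{Ch_k}{R_0}\|M_u'-M_u^0\|_F.$$

By (11), the average is at most $h_k/20$ for large $\Lambda$. So the payoff in direction $Y_1$ is at least $h_k/\sqrt5-h_k/20$.

Suppose $k=\lfloor n/2\rfloor$. The small blocks then cover every column except possibly the last. The partner of column $j$ has weight at most $\gamma_j$, so the payoff in direction $Y_2$ is at least $-h_k/20-\gamma_n$. Since $\gamma_n\le h_k/k$, the second claim follows.

*Step 4: the remaining singular values.* Suppose $k\le n/8$. No $H_l$ uses rows $k+1,\dots,n$. Changing their signs preserves the conditional law and reverses $\langle Y_2,Q(\bar M_u/\|v_u\|)\rangle$. This variable therefore has mean zero.

At least $m-k-k'\ge7n/4$ rows are unaffected by the conditioning. By (5), $\mathbb EJ_\pi(Y_2)\ge-t_k$. Then (7), (8) and (G1) give $V_\pi(Y_2)\ge-C_*t_k$, except with probability $2e^{-cN}$. The constant $C_*$ depends on neither $\Lambda$ nor $C_0$. Adding the payoff from Step 3 proves the first claim. ∎

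### B.4 All directions at all points

**Lemma B.3.** If $\|Y\|_F=1$, then $V(Y)\ge1/(8\sqrt n)$ with probability at least $1-e^{-cN}$.

*Proof.* Take $\epsilon$ from Lemma B.1 with $R=16C_*$. Choose $C_0\ge\max\{1/\epsilon,\,16C_*/\sqrt\epsilon\}$, and put $k=\lfloor C_0\tau/n\rfloor$. Note that $h_k\ge\gamma_1\ge1/\sqrt n$ when $k\ge1$.

If $k>n/8$, apply Lemma B.2 with $\lfloor n/2\rfloor$ in place of $k$.

If $1\le k\le n/8$ and $h_k\ge8C_*t_k$, Lemma B.2 gives $V(Y)\ge h_k/8$.

If $k=0$, then $\tau\le\epsilon n$, and Lemma B.1 applies to $Y$.

In the remaining case, $h_k<8C_*t_k$ and $k\ge C_0\tau/(2n)$. Hence

$$\|Y_2\|_2\le h_k/k\le\|Y_2\|_F\sqrt{\epsilon n/\tau}.$$

Lemma B.1 applies to $Y_2/\|Y_2\|_F$. Since $|\langle Y_1,\mathrm P(M)\rangle|\le h_k$ for all $M$, we obtain $V(Y)\ge16C_*t_k-h_k\ge h_k$. ∎

We now return to least squares. For $\theta=(E,s)\in\mathbb R^{m\times n}\times\mathbb R$, put $\rho_i(\theta)=\langle A_i,E\rangle-sz_i$. At $\theta=(W-W^*,\sigma)$, we have $\nabla f_i(W)=\rho_i(\theta)A_i$. Let $\bar M_u^\pi(\theta)$ be the periodic buffer for these gradients. It is linear in $\theta$.

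**Lemma B.4.** Under the hypotheses of Theorem 3.2, the following holds with probability at least $1-e^{-cN}$. For all unit $\theta$ and unit $Y$, some permutation $\pi$ satisfies

$$\operatorname{avg}_u\langle Y,\mathrm P(M_u')\rangle\ge\nu:=\frac1{16\sqrt n}\qquad\text{whenever}\qquad\max_u\|M_u'-\bar M_u^\pi(\theta)\|_F\le1.$$

*Proof.* First fix $\theta$ and $Y$. Let $U=E/\|E\|_F$, or any unit matrix if $E=0$. With fresh independent standard normal variables $\zeta_i$, set

$$r_i=|\rho_i|,\qquad X_i=\operatorname{sign}(\rho_i)\big(A_i-\langle A_i,U\rangle U\big)+\zeta_iU.$$

The $X_i$ are independent standard Gaussian matrices, independent of $r$. The $\rho_i$ are standard normal, and $\Pr(1\le|\rho_i|\le2)>0.27$. Except with probability $e^{-cN}$, condition (2) holds and both $(\zeta_i)_i$ and $(\langle A_i,U\rangle)_i$ have norm at most $2\sqrt N$. On this event,

$$\frac1N\sum_i\|\rho_iA_i-r_iX_i\|_F\le\frac1N\sum_ir_i\big(|\langle A_i,U\rangle|+|\zeta_i|\big)\le8.$$

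By (4) and Lemma B.3, some permutation has payoff at least $2\nu$ for all buffers within average distance $2$ of $\bar M_u^\pi(\theta)$, except with probability $e^{-cN}$.

Apply this to nets of radius $1/(2mn)$ for $\theta$ and $Y$. There are at most $\exp(Cmn\log(mn))$ pairs, so (1) permits a union bound.

Except with probability $e^{-cN}$, we also have $\sum_i(\|A_i\|_F^2+z_i^2)\le2mnN$. Moving $\theta$ to its nearest net point then changes the buffers by at most $1$ on average, by (4). Moving $Y$ changes the payoff by at most $\sqrt n/(2mn)\le\nu$. ∎

### B.5 Proof of Theorem 3.2

Work on the event of Lemma B.4. Choose $\varrho\in(0,\delta]$ so that $\theta(W)=(W-W^*,\sigma)$ has norm at least $\varrho$ on the closed $\varrho$-neighborhood $\mathcal U$ of the path. Let $G$ bound all component gradients on $\mathcal U$, and let $L=\max_i\|A_i\|_F^2$.

*Step 1: moving in a chosen direction.* Divide time into stages of $H$ iterations, each consisting of whole epochs. Suppose a stage starts at $W$ and the iterates have remained in $\mathcal U$. Given a unit $Y$, repeat the permutation from Lemma B.4 for $\theta(W)/\|\theta(W)\|$ and $Y$.

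After $j$ iterations, the actual buffer differs from the periodic buffer at $\theta(W)$ by at most

$$2G\beta^j+L\eta_0H\sqrt n.$$

Let $H_0$ be a multiple of the epoch length with $2G\beta^{H_0}\le\varrho/2$. Choose $H\ge4H_0\sqrt n/\nu$, and then take $\bar\eta\le\varrho/(2LH\sqrt n)$. By scale invariance, Lemma B.4 applies to every epoch after the first $H_0$ iterations. Therefore

$$\sum_{t\text{ in the stage}}\langle Y,\mathrm P(M_t)\rangle\ge H\nu/2. \tag{12}$$

*Step 2: approaching a point.* To approach a point $Z'$, use $Y=(W-Z')/\|W-Z'\|_F$ at the start of each stage, or any unit $Y$ if $W=Z'$. Let $x_j$ be the distance to $Z'$ at the start of stage $j$, and let $\lambda_j$ be the first stepsize of that stage.

Replacing all stepsizes of the stage by $\lambda_j$, with the update directions held fixed, changes its displacement by at most $(\lambda_j-\lambda_{j+1})H\sqrt n$. After this replacement, (12) bounds the new squared distance by

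$$x_j^2-x_j\lambda_jH\nu+\lambda_j^2H^2n.$$

This is at most $(x_j-\lambda_jH\nu/4)^2$ when $x_j\ge2\lambda_jHn/\nu$. Hence $\tilde x_j=x_j+\lambda_jH\sqrt n$ satisfies

$$\tilde x_{j+1}\le\max\{\tilde x_j-\lambda_jH\nu/4,\ C_f\lambda_j\}.$$

Since $\lambda_j$ is nonincreasing and $\sum_j\lambda_j=\infty$, it follows that

$$\sup_j\tilde x_j\le\max\{\tilde x_0,C_f\eta_0\},\qquad\limsup_j\tilde x_j\le C_f\eta_\infty. \tag{13}$$

*Step 3: following the path.* Choose finitely many successive points on the path, starting at $W_0$ and ending at $Z$. Take them close enough that each intervening arc has diameter at most $\varrho/4$. Aim at each point until a stage starts within $\varrho/4$ of it, and then aim at the next. Keep aiming at $Z$ forever.

Each such phase begins within $\varrho/2$ of its point. A stage moves the iterate by at most $\lambda_jH\sqrt n$. For small $\bar\eta$, the first bound in (13) therefore keeps all iterates in $\mathcal U$, which justifies Step 1 by induction over the stages.

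The second bound in (13) shows that every intermediate phase ends. This proves the first assertion of the theorem. Applied to the final phase, it gives $\limsup_t\|W_t-Z\|_F\le C_f\eta_\infty$. ∎
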